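# Monomial Laws for Perturbation Functions and Exact Nonconvex Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the shape of the perturbation function for two classes of problems with finite optimal value, without boundedness assumptions. For semialgebraic problems, the gain from relaxing the constraints is a finite maximum of minima of monomials and monomial thresholds, up to a factor $1+\epsilon$ in its value and arguments. The number of terms is bounded independently of the coefficients. For convex semialgebraic problems with unbounded integer variables and algebraic coefficients, a law of the same kind holds with an arbitrarily small loss in the exponents. This second result rests on Schmidt's subspace theorem and contains Roth's theorem. For both classes, and for arbitrary real coefficients, we show that if a continuous augmenting function closes the duality gap, then a possibly nonconvex one closes it with a finite penalty parameter. We identify the smallest such function near the origin, up to a constant factor.

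**Key words:** Perturbation function, nonconvex augmenting functions, exact penalty, semialgebraic sets, mixed-integer convex optimization, subspace theorem.

## 1 Introduction

An augmented dual problem seeks a nonlinear surface that supports the perturbation function $p$ of a constrained problem at the origin. The shape of the surface is prescribed by an augmenting function. Nedić, Ozdaglar, and Rubinov [18] proved that broad classes of nonconvex augmenting functions give a zero duality gap, when $p$ is lower semicontinuous at 0 and satisfies conditions on recession directions. Their examples involve products $(u_1^+)^{\gamma_1}\cdots(u_m^+)^{\gamma_m}$.

Their hypotheses concern $p$, and they leave open what $p$ looks like for a problem given by algebraic data. One needs this information to decide which augmenting function suits a problem, whether a finite penalty parameter suffices, and what it costs to bound the variables artificially.

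In this paper, we show that such products describe $p$ itself. Assuming that $p(0)$ is finite, we compare the gain $h(u)=p(0)-p(u)$, for $u>0$, with functions of the form

$$M(u)=\max_j\,\min_l\; c_{jl}\,u^{\gamma_{jl}},$$

where the index sets are finite and the exponents are nonnegative and rational. Away from the origin, we also allow terms that jump from $0$ to $\infty$ when a monomial reaches 1. We obtain three results.

First, for every semialgebraic problem there is such an $M$ with

$$h(u)\le M(u)\le(1+\epsilon)\,h((1+\epsilon)u)\qquad\text{for all }u>0.$$

The number of terms is bounded in terms of $\epsilon$ and the format of the problem, whatever its coefficients are.

Second, we treat convex semialgebraic problems in which some variables are unbounded integers, such as mixed-integer second-order cone and semidefinite programs. Here $p$ need not be semialgebraic. Our main result (Proposition 2) states that, for algebraic coefficients, integer feasibility in an increasing semialgebraic family of convex sets is still governed by finitely many monomial inequalities, up to an arbitrarily small loss in the exponents. Convexity and algebraicity are both needed, and the loss cannot be replaced by a constant factor. One consequence is that the least exact parameter of the norm penalty has a growth exponent with respect to a bound on the integer variables, and that this exponent is rational or infinite.

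Third, for both classes and for arbitrary real coefficients, a zero duality gap with a continuous augmenting function implies exact penalization. The smallest exact augmenting function near the origin is $M(u^+)$, up to a constant factor.

Rubinov [19] represents various classes of increasing functions as suprema of infinitely many min-type functions, and our first result is a finite counterpart. Its closest predecessors are the polyhedral descriptions of logarithmic limits of semialgebraic sets [1], [2], and the dominant-term estimates for amoebas [3]. Without the size bound, it is also close to what preparation theorems [8] provide. Exactness of fractional-power penalties on compact sets goes back to Warga [22], and Jiao, Pham, and Tuyen [12] study unbounded semialgebraic sets. For semialgebraic problems, what we add to these is a two-sided description in all the constraints at once.

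For mixed-integer problems, exact augmented duality has been established for linear constraints [10], [11], [5], and under compactness [15]. Khachiyan and Porkolab [14] bound the size of integer points in convex semialgebraic sets, and Lubin, Vielma, and Zadik [16] study the sets that mixed-integer convex constraints can represent. We know of no earlier result giving exact exponents for this class.

Section 2 collects definitions and two classical theorems. Section 3 proves the monomial laws, and Section 4 applies them to duality. Section 5 discusses what remains open.

## 2 Notation, Terminology, and Basics

We write $x'y$ for the inner product, $\|x\|$ for the maximum norm, $x^+$ for the positive part, and $\mathbf 1$ for the vector of ones. Inequalities, logarithms, and exponentials of vectors are componentwise. The open positive orthant is $\mathbb R^k_{++}$. We set $u^\gamma=\prod_i u_i^{\gamma_i}$ and, for a scalar $t>0$, $t^w=(t^{w_1},\dots,t^{w_k})$. The relation $a\asymp b$ means that each side is at most a constant multiple of the other.

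**Definition 1** (*Monomial Envelope*) A *monomial* is a function $cu^\gamma$ with $c>0$ and $\gamma\in\mathbb Q^m_+$. A *threshold* is a function equal to $\infty$ where a nonconstant monomial is at least 1, and equal to 0 elsewhere. A *monomial envelope* is a function $\max_j\min_l M_{jl}$ with finitely many terms $M_{jl}$, each a monomial or a threshold. It is *pure* if it has no thresholds. An empty maximum is 0, and an empty minimum is $\infty$.

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. It is *semialgebraic over* $\mathbb A$ if the coefficients can be taken in the field $\mathbb A$ of real algebraic numbers. We use the following standard facts (see [4]).

- Both classes of sets are closed under first-order definitions.
- A nonempty semialgebraic set over $\mathbb A$ has a point with coordinates in $\mathbb A$. In particular, a linear subspace that is semialgebraic over $\mathbb A$ has a basis of such points.
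- Semialgebraic families of nonempty sets have semialgebraic selections.
- A real semialgebraic function of $t$ is eventually monotone and bounded by a power of $t$.

**Definition 2** (*Degree*) A function $g:\mathbb R^m_{++}\to[0,\infty]$ has *degree at most* $D$ if the boundary of

$$E_g=\{(u,v)\in\mathbb R^{m+1}_{++}\mid g(u)\ge 1/v\},$$

relative to $\mathbb R^{m+1}_{++}$, lies in the zero set of a nonzero polynomial of degree at most $D$.

A semialgebraic function has finite degree: take the product of the nonzero polynomials that describe $E_g$. For the same reason, the members of a semialgebraic family of functions have bounded degree.

**Definition 3** (*Chambers*) An *arrangement* is a finite set of rational hyperplanes through the origin that includes the coordinate hyperplanes. Its *chambers* are the connected components of the complement. A statement holds *deep in* a chamber $\Gamma$ if, for some $\rho$, it holds whenever $\log u$ lies in $\Gamma$ at distance more than $\rho$ from the boundary of $\Gamma$.

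For $w\in\Gamma$ and $\lambda>0$, such a statement applies to $u=\lambda t^w$ for all large $t$.

The *width* of a set $C$ in a direction $y$ is $\sup\{y'(z-\bar z)\mid z,\bar z\in C\}$. We use the following two results (see [13] and [20], respectively).

**Theorem 1** (*Flatness Theorem*) For each $n\ge1$ there is a constant $\omega_n$ with the following property. If a convex set in $\mathbb R^n$ has nonempty interior and contains no integer point, then its width in some nonzero integer direction is at most $\omega_n$.

This is usually stated for compact sets. For the general case, exhaust the interior by increasing compact convex sets that contain a fixed ball. Only finitely many directions can occur, so one direction serves for all of them.

**Theorem 2** (*Subspace Theorem*) Let $d\ge2$, let $L_1,\dots,L_d$ be independent linear forms on $\mathbb R^d$ with coefficients in $\mathbb A$, and let $\delta>0$. The nonzero $x\in\mathbb Z^d$ with $\prod_i|L_i(x)|<\|x\|^{-\delta}$ lie in finitely many proper rational subspaces.

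Finally, the integer zeros of a nonzero affine function on $\mathbb R^n$, if there are any, form a set

$$\{z_0+Hy\mid y\in\mathbb Z^{\bar n}\},\qquad \bar n<n, \tag{1}$$

where $z_0$ and $H$ have integer entries. This will allow induction on $n$.

## 3 Main Results

We begin with functions of finite degree. We then use their structure to study integer points in convex sets.

### 3.1 Semialgebraic Functions

**Proposition 1** Let $g:\mathbb R^m_{++}\to[0,\infty]$ be nondecreasing and of degree at most $D$, where $D\ge2$. For every $\epsilon\in(0,1]$, there is a monomial envelope $M$ such that

$$g(u)\le M(u)\le(1+\epsilon)\,g((1+\epsilon)u)\qquad\text{for all }u\in\mathbb R^m_{++}. \tag{2}$$

It has at most $(D/\epsilon)^c$ terms, where $c$ depends only on $m$. Its exponents lie in a finite set $\mathcal B\subset\mathbb Q^m_+$ that depends only on $m$ and $D$.

**Proof.** Put $k=m+1$, $\eta=\epsilon/3$, and $Z=\log E_g$. Since $g$ is nondecreasing, we have $Z+\mathbb R^k_+=Z$. Let $Q(x)=\sum_{\alpha\in S}c_\alpha x^\alpha$, with all $c_\alpha\neq0$, be the polynomial of Definition 2. Define

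$$\psi_\alpha(\zeta)=\log|c_\alpha|+\alpha'\zeta,\qquad T=2+\log(2^D|S|)+kD\log\frac{17}{\eta},\qquad \delta=\frac{\eta}{2\,k!\,D^k}.$$

The hyperplanes $\psi_\alpha-\psi_\beta=j\delta$, for distinct $\alpha,\beta\in S$ and integers $|j|\le\lceil T/\delta\rceil$, cut $\mathbb R^k$ into closed full-dimensional cells. We claim that every cell $P$ satisfies

$$P\cap Z\ne\emptyset\quad\Rightarrow\quad P+2\eta\mathbf 1\subset Z. \tag{3}$$

Some $\psi_{\alpha_0}$ is the largest of the $\psi_\alpha$ throughout $P$. Let $S_0$ consist of those $\alpha$ for which $\psi_\alpha-\psi_{\alpha_0}$ varies by at most $\delta$ on $P$. For all other $\alpha$, this difference is at most $-T$ on $P$.

Take $\zeta\in P\cap Z$ and $\bar\zeta\in P$. Consider the consistent system

$$(\alpha-\alpha_0)'\xi=(\alpha-\alpha_0)'(\bar\zeta-\zeta),\qquad \alpha\in S_0.$$

Its matrix has integer entries bounded by $D$, and its right-hand sides are bounded by $\delta$. Cramer's rule, applied to a maximal nonsingular submatrix, gives a solution with $\|\xi\|\le k!D^{k-1}\delta=\eta/(2D)$. Along the segment from $\zeta$ to $\bar\zeta-\xi$, the difference $\psi_\alpha-\psi_{\alpha_0}$ is therefore constant for $\alpha\in S_0$, and at most $1-T$ for $\alpha\notin S_0$.

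The polynomial

$$Q_0(y)=\sum_{\alpha\in S_0}\operatorname{sign}(c_\alpha)\,e^{\psi_\alpha(\zeta)-\psi_{\alpha_0}(\zeta)}\,y^\alpha$$

has a coefficient of absolute value 1. For the nodes $1+j\eta/D$, $0\le j\le D$, the absolute values of all the coefficients of the Lagrange basis polynomials add up to at most

$$\sum_{j=0}^D\frac{(3D/\eta)^D}{j!\,(D-j)!}\le\Big(\frac{17}{\eta}\Big)^D.$$

Interpolating in each variable, we find $y\in[1,1+\eta]^k$ with $|Q_0(y)|\ge(\eta/17)^{kD}$. For every point $\tau$ of the segment,

$$\big|e^{-\psi_{\alpha_0}(\tau)}Q(e^{\tau+\log y})-Q_0(y)\big|\le 2^D|S|\,e^{1-T}<(\eta/17)^{kD}.$$

Thus the segment translated by $\log y$ does not meet the boundary of $Z$. It starts in $Z$, so its endpoint $\bar\zeta-\xi+\log y$ lies in $Z$. Since $-\xi+\log y\le2\eta\mathbf 1$, this proves (3).

Let $\tilde Z$ be the union of the sets $P+\mathbb R^k_+$ over the cells that meet $Z$. Then

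$$Z\subset\tilde Z,\qquad \tilde Z+2\eta\mathbf 1\subset Z. \tag{4}$$

The number of cells is polynomial in $D/\epsilon$ for fixed $k$. Each cell is given by at most $2|S|^2$ inequalities with integer normals bounded by $D$. After $k$ steps of Fourier–Motzkin elimination, $P+\mathbb R^k_+$ is given by inequalities $\beta'\zeta\ge b$ with nonzero integer normals. The number of these inequalities and the entries of their normals are bounded by a polynomial in $D$. Each normal is nonnegative, because the set is nonempty and closed under adding $\mathbb R^k_+$.

In the variables $(u,v)$, each inequality reads $a\,u^\beta v^{\beta_0}\ge1$ with $a>0$. It is equivalent to $M_{jl}(u)\ge1/v$, where $M_{jl}$ is a monomial if $\beta_0>0$ and a threshold if $\beta_0=0$. Hence $\exp\tilde Z=E_M$ for an envelope $M$ with the stated size and exponents. Since $e^{2\eta}\le1+\epsilon$, relation (4) gives (2). **Q.E.D.**

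The following consequence will be applied to infinitely many functions at once.

**Lemma 1** Given $m$ and $D$, consider an arrangement that contains the hyperplanes orthogonal to the nonzero elements of $\mathcal B$ and to the nonzero differences of elements of $\mathcal B$. Let $\Gamma$ be a chamber, and let $g$ be nondecreasing and of degree at most $D$. Then, deep in $\Gamma$, either $g=0$, or $g=\infty$, or $g(u)\asymp u^\gamma$ for some $\gamma\in\mathcal B$.

**Proof.** Take $M$ from Proposition 1 with $\epsilon=1$. Deep in $\Gamma$, every threshold is constant and the monomials are in a fixed order. Thus $M$ equals $0$, $\infty$, or a single monomial there. The result follows from $M(u/2)/2\le g(u)\le M(u)$. **Q.E.D.**

### 3.2 Integer Points in Convex Sets

We now consider families of sets that satisfy the following assumption.

**Assumption 1** The sets $C_u\subset\mathbb R^n$, $u\in\mathbb R^k_{++}$, have the following properties:

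(a) Each $C_u$ is convex. It may be empty, unbounded, or not closed.

(b) If $u\le\bar u$, then $C_u\subset C_{\bar u}$.

(c) The set $\{(z,u)\mid z\in C_u\}$ is semialgebraic over $\mathbb A$.

We first put Theorem 2 in a convenient form. Let $W$ be a $d$-dimensional real space with a lattice of rank $d$. A subspace is *rational* if it is spanned by lattice vectors. A vector is *algebraic* if its coordinates in a lattice basis lie in $\mathbb A$. A family of norms $N_t$ on $W$ is *split* if there are a basis $e_1,\dots,e_d$ of algebraic vectors and scalars $a_i$ such that

$$N_t\Big(\sum_i x_ie_i\Big)\asymp\max_i\,t^{a_i}|x_i|, \tag{5}$$

uniformly in $x$ and in all large $t$. Its *weight* is $\sum_i a_i$. The weight does not depend on the basis, since the unit ball has volume $\asymp t^{-\sum_i a_i}$.

The next lemma is a known consequence of the subspace theorem (see Faltings and Wüstholz [9], and Breuillard and de Saxcé [6]). We include the proof for completeness.

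**Lemma 2** Let $N_t$ be split.

(a) For a rational subspace $V$, the induced norms on $V$ and $W/V$ are split, and their weights add up to the weight of $W$. The dual norms on $W^*$ are split with the opposite weight.

(b) If every nonzero rational subspace has positive weight, then the minimum of $N_t$ over the nonzero lattice vectors tends to $\infty$.

**Proof.** (a) Suppose that $a_1\le\dots\le a_d$. Gaussian elimination gives a basis of $V$ of the form $e_i+\sum_{j<i}c_{ij}e_j$, $i\in I$, with $c_{ij}\in\mathbb A$. Substitute these vectors for the $e_i$ with $i\in I$. In the weighted coordinates of (5), this change of basis is unitriangular with bounded entries $c_{ij}t^{a_j-a_i}$, so (5) persists. Now $V$ is a coordinate subspace, and all the assertions are immediate.

(b) Suppose that $N_{t_j}(x_j)$ is bounded, where $t_j\to\infty$ and the $x_j$ are nonzero lattice vectors. Let $V$ be a rational subspace of least dimension that contains $x_j$ for infinitely many $j$, and discard the other indices. Let $a>0$ be its weight, and let $L_i$ be the coordinate forms of a basis of $V$ as in (5). Then

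$$\prod_i|L_i(x_j)|=O(t_j^{-a}),\qquad \|x_j\|=O(t_j^{b})$$

for some $b>0$. The first relation is impossible if $\dim V=1$. If $\dim V\ge2$, Theorem 2 with $\delta=a/(2b)$ puts $x_j$ in one proper rational subspace of $V$ for infinitely many $j$. This contradicts the choice of $V$. **Q.E.D.**

We can now state the main result.

**Proposition 2** Let Assumption 1 hold, and let $E=\{u\mid C_u\cap\mathbb Z^n\neq\emptyset\}$.

(a) There is an arrangement in which every chamber $\Gamma$ is of one of two types. In a *feasible* chamber, each rational $w\in\Gamma$ satisfies $t^w\in E$ for all large $t$. In an *infeasible* chamber, each rational $w\in\Gamma$ satisfies $t^w\notin E$ for all large $t$.

(b) There is a finite union $E_0$ of finite intersections of sets $\{u\mid u^\beta\ge1\}$, $\beta\in\mathbb Z^k_+$, with the following property. For every $\epsilon>0$ there is $c>0$ such that

$$u\in E\ \Rightarrow\ \kappa(u)\,u\in E_0,\qquad u\in E_0\ \Rightarrow\ \kappa(u)\,u\in E,$$

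where $\kappa(u)=c\,\max_i\max\{u_i,1/u_i\}^\epsilon$.

**Proof.** (a) We use induction on $n$. For $n=0$, the set $E$ is semialgebraic, and we apply Lemma 1 to the function that is $\infty$ on $E$ and 0 elsewhere. Let $n\ge1$.

*Step 1: Choice of an arrangement.* For an affine function $\ell$ on $\mathbb R^n$, set

$$|\ell|_u=\sup_{z\in C_u}|\ell(z)|,$$

with the value 0 if $C_u$ is empty. The affine functions with integer coefficients form a lattice. Consider the subspaces

$$B_u=\{\ell\mid |\ell|_u<\infty\},\qquad Z_u=\{\ell\mid |\ell|_u=0\},$$

which shrink as $u$ increases. The functions $u\mapsto|\ell|_u$ are nondecreasing and have bounded degree. So do the $\{0,\infty\}$-valued functions that are infinite exactly where $\dim B_u\le j$, or exactly where $\dim Z_u\le j$.

Take the set $\mathcal B$ and an arrangement of Lemma 1 for a common degree bound. Add the hyperplanes orthogonal to the nonzero sums of at most $n+1$ elements of $\mathcal B$, with repetitions allowed. Fix a chamber $\Gamma$.

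Deep in $\Gamma$, the dimensions of $B_u$ and $Z_u$ are constant. Nearby parameters have a nearby common upper bound, so monotonicity makes the subspaces themselves locally constant. The deep part of $\Gamma$ is connected, so they equal fixed subspaces $B$ and $Z$ there.

Call $\Gamma$ *reducible* if there are finitely many nonzero affine functions with the following property: for each rational $w\in\Gamma$ and all large $t$, every integer point of $C_{t^w}$ is a zero of one of them. We will show that $\Gamma$ is reducible or feasible.

If $Z\ne\{0\}$, then $\Gamma$ is reducible. We therefore assume that $Z=\{0\}$, so that $C_u$ has nonempty interior deep in $\Gamma$.

*Step 2: The norms are split.* Let $W$ be the span of the lattice vectors in $B$. It contains the constant functions, and $|\cdot|_u$ is a norm on it deep in $\Gamma$. By Lemma 1, each nonzero $\ell\in W$ has an exponent $\gamma(\ell)\in\mathcal B$ such that

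$$|\ell|_u\asymp u^{\gamma(\ell)}\qquad\text{deep in }\Gamma. \tag{6}$$

The values $\gamma'w$, $\gamma\in\mathcal B$, are distinct and are in the same order for all $w\in\Gamma$. Hence the nested subspaces

$$F_\gamma=\{\ell\in W\mid |\ell|_{t^w}=O(t^{\gamma'w})\text{ as }t\to\infty\}$$

do not depend on $w\in\Gamma$. Taking $w$ rational shows that they are semialgebraic over $\mathbb A$.

For a rational subspace $V\subset W$, choose a basis $e_1,\dots,e_d$ of algebraic vectors that contains a basis of every $V\cap F_\gamma$. Put $\Delta(V)=\sum_i\gamma(e_i)$. By the choice of the arrangement, $\Delta(V)'w$ has constant sign on $\Gamma$, and it vanishes only if $\Delta(V)=0$.

Fix a rational $w\in\Gamma$, and put $a_i=\gamma(e_i)'w$. We claim that $N_t=|\cdot|_{t^w}$ satisfies (5) on $V$, so that $V$ has weight $\Delta(V)'w$.

The upper bound follows from (6). Suppose that the lower bound fails. Then there is a semialgebraic curve $\xi(t)$ with $\|\xi(t)\|=1$ and

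$$N_t\Big(\sum_i\xi_i(t)\,t^{-a_i}e_i\Big)\to0.$$

The curve has a limit $\xi\neq0$, and the upper bound allows us to replace $\xi(t)$ by $\xi$. Grouping equal exponents, we obtain $N_t(\ell(t))\to0$, where

$$\ell(t)=\sum_a t^{-a}\ell_a,\qquad \ell_a=\sum_{i:\,a_i=a}\xi_ie_i.$$

Let $q$ be the number of distinct exponents $a$. Choose $\lambda>0$ such that $\lambda t^w\le(2^jt)^w$ for $0\le j<q$. By Assumption 1(b),

$$\Big|\sum_a2^{-ja}\,t^{-a}\ell_a\Big|_{\lambda t^w}\le N_{2^jt}\big(\ell(2^jt)\big)\to0,\qquad 0\le j<q.$$

The Vandermonde matrix $(2^{-ja})$ is invertible, so $t^{-a}|\ell_a|_{\lambda t^w}\to0$ for every $a$. However, some $\ell_a$ is nonzero, and the choice of the basis gives $\gamma(\ell_a)'w=a$. This contradicts (6) and proves the claim.

*Step 3: The chamber is reducible or feasible.* We distinguish three cases.

*Case 1: Some nonconstant lattice vector $\ell\in W$ has $\gamma(\ell)=0$.* By (6), $\ell$ is uniformly bounded on $C_u$ deep in $\Gamma$. It takes only finitely many values at the integer points of these sets, so $\Gamma$ is reducible.

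*Case 2: Some rational subspace $V\subset W$ has $\Delta(V)'w<0$ on $\Gamma$.* Choose such a $V$ of least dimension, and fix a rational $w\in\Gamma$. Every nonzero rational subspace of $V^*$ has the form $(V/V_1)^*$ for a proper rational subspace $V_1\subset V$. By Lemma 2(a) and the choice of $V$, its weight is

$$\Delta(V_1)'w-\Delta(V)'w>0.$$

By Lemma 2(b), all nonzero vectors of the dual lattice have dual norm greater than 1 when $t$ is large.

If $z$ is an integer point of $C_{t^w}$, the evaluation $\ell\mapsto\ell(z)$ on $V$ belongs to the dual lattice and has dual norm at most 1. It is therefore zero, so every function in $V$ vanishes at $z$. Since $V$ is nonzero and does not depend on $w$, the chamber is reducible.

*Case 3: Neither of the preceding cases occurs.* Let $V\subset W$ be a rational subspace that properly contains the constants. The exponents $\gamma(e_i)$ are nonnegative vectors. If $\Delta(V)$ were zero, they would all vanish, and so would $\gamma(\ell)$ for every nonzero $\ell\in V$. This would put us in Case 1. Hence $\Delta(V)'w>0$ on $\Gamma$.

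The constants have weight 0, so Lemma 2(b) applies to the quotient of $W$ by the constants. The quotient norm of $z\mapsto y'z$ is half the width of $C_{t^w}$ in the direction $y$. Integer directions that do not come from $W$ have infinite width. Thus the least width in a nonzero integer direction tends to $\infty$, and $\Gamma$ is feasible by Theorem 1.

*Step 4: Induction.* For a reducible chamber, write the integer zeros of each of the finitely many affine functions in the form (1). Each resulting family $\{y\in\mathbb R^{\bar n}\mid z_0+Hy\in C_u\}$ satisfies Assumption 1, so it has an arrangement as in (a). For rational $w\in\Gamma$ and large $t$, we have $t^w\in E$ exactly when one of these families has an integer point at $t^w$. Adding all these arrangements to the original one proves (a).

(b) If $E$ is empty, take $E_0$ empty. Otherwise, let $K$ be the union of the closures of the feasible chambers. Call a rational point *generic* if it lies in a chamber. By Assumption 1(b), a generic point lies in a feasible chamber whenever it is positive or strictly dominates a point of $K$. Hence

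$$\mathbb R^k_+\subset K=K+\mathbb R^k_+ .$$

It follows that $K$ is a finite union of rational polyhedral cones with nonnegative normals, and $E_0=\exp K$ has the required form.

Suppose that, for some $\epsilon$, the conclusion fails for every $c=e^j$. Then there are points $\zeta_j$ in one of the sets $\log E$ and $K$ such that

$$\bar\zeta_j=\zeta_j+(\epsilon\|\zeta_j\|+j)\mathbf 1$$

is not in the other. Both sets contain a translate of the orthant, so $\|\zeta_j\|\to\infty$. Pass to a subsequence along which the same implication fails and $\zeta_j/\|\zeta_j\|\to\bar w$. Choose a generic $w$ with $\bar w<w<\bar w+\epsilon\mathbf 1$. For large $j$,

$$\zeta_j\le\|\zeta_j\|\,w\le\bar\zeta_j .$$

If $\zeta_j\in\log E$, then $w$ lies in a feasible chamber, and so $\bar\zeta_j\in K$. If $\zeta_j\in K$, then $\bar w\in K$. Again $w$ lies in a feasible chamber, and so $\bar\zeta_j\in\log E$ for large $j$. Both conclusions contradict the choice of $\zeta_j$. **Q.E.D.**

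Step 2 shows that monotonicity forces the axes of the norms to be fixed. A related phenomenon for the level sets of a smooth convex function of finite type was found by Schulz [21].

The factor $\kappa(u)$ cannot be replaced by a constant. Let $1,\alpha_1,\alpha_2$ be a basis of a real cubic field, and let

$$C_u=\{z\in\mathbb R^3\mid 1\le z_3\le u_3,\ |\alpha_iz_3-z_i|\le u_i,\ i=1,2\}.$$

For each $\epsilon>0$, Schmidt's theorem on simultaneous approximation [20] gives a positive lower bound for $z_3^{1+\epsilon}|\alpha_1z_3-z_1||\alpha_2z_3-z_2|$ at the integer points with $z_3\ge1$. Hence $E_0\subset\{u\mid u_1u_2u_3\ge1\}$. A constant $\kappa$ would give such a bound with $\epsilon=0$, contrary to the theorem of Cassels and Swinnerton-Dyer [7].

Convexity is also needed. The set $\{2^{j!}\mid j\ge1\}$ is the set of first coordinates of the integer points of an algebraic set [17]. Intersect that algebraic set with $1/u_1\le z_1\le u_2$. Whenever $0<-w_1<w_2$, the point $t^w$ enters and leaves $E$ infinitely often.

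### 3.3 Bounded Parameters

When the parameters are bounded and enter convexly, no arithmetic assumption is needed. The next lemma is related to the description of compact, rationally representable sets in [16].

**Lemma 3** Let $C\subset\mathbb R^n\times\mathbb R^k$ be convex and semialgebraic, with bounded projection on $\mathbb R^k$. Let

$$G=\{u\mid (z,u)\in C\text{ for some }z\in\mathbb Z^n\}.$$

There is a semialgebraic set $\tilde G$ with $G\subset\tilde G\subset\operatorname{cl}G$. If $C$ is semialgebraic over $\mathbb A$, then $\tilde G$ can be chosen over $\mathbb A$.

**Proof.** We use induction on $n$, the case $n=0$ being trivial. Let $Y$ be the projection of $C$ on $\mathbb R^n$. Suppose that $Y$ has empty interior, or has finite width in a nonzero integer direction. Then its integer points lie in finitely many sets of the form (1), and the induction hypothesis applies to each of them.

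Otherwise, take $(\bar z,\bar u)\in C$ and $\theta\in(0,1)$. By Theorem 1, the set $(1-\theta)\bar z+\theta Y$ contains an integer point. Hence $(1-\theta)\bar u+\theta u\in G$ for some $u$ in the bounded projection of $C$. Letting $\theta\to0$ gives $\bar u\in\operatorname{cl}G$. We can therefore take this projection as $\tilde G$. **Q.E.D.**

## 4 Application to Constrained Optimization Duality

Consider the problem

$$\min\ f_0(x)\qquad\text{s.t.}\quad x\in X,\quad f(x)=(f_1(x),\dots,f_m(x))\le0,$$

with real-valued functions. Throughout this section, its optimal value $f^*$ is finite. The perturbation function and the gain are

$$p(u)=\inf\{f_0(x)\mid x\in X,\ f(x)\le u\},\qquad h(u)=f^*-p(u)\quad(u\ge0).$$

An augmenting function is here a function $\sigma:\mathbb R^m\to\mathbb R$ that vanishes at the origin but not identically. The first coupling function of [18] leads to the dual function

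$$q(r,\mu)=\inf_u\{p(u)+r\sigma(u)+\mu'u\},\qquad r\ge0,\ \mu\in\mathbb R^m.$$

The duality gap is zero when $\sup q=f^*$. We call $\sigma$ *exact* if $q(r,0)=f^*$ for some $r$. We consider two classes of problems.

**Assumption 2** The set $X$ and the functions $f_0,\dots,f_m$ are semialgebraic.

**Assumption 3** We have $X=\{(z,y)\in X_0\mid z\in\mathbb Z^n\}$, where $X_0$ is a convex semialgebraic set. The functions $f_0,\dots,f_m$ are convex and semialgebraic on $X_0$.

Under Assumption 2, Proposition 1 applies to $h$ on the whole positive orthant. By quantifier elimination [4], the degree of $h$ is bounded in terms of the number of variables and the number and degrees of the polynomials that describe the problem. The resulting bound on the size of the envelope does not involve their coefficients.

Near the origin, both classes obey a law without thresholds.

**Proposition 3** Let Assumption 2 or Assumption 3 hold, and let $p(u)>-\infty$ for all $u$. For every $\epsilon>0$, there are $\delta>0$ and a pure monomial envelope $M(u)=\max_j\min_l c_{jl}u^{\gamma_{jl}}$ such that

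$$h(u)\le M(u)\le(1+\epsilon)\,h(u)\qquad\text{for all }u\in(0,\delta)^m. \tag{7}$$

**Proof.** We first find a nondecreasing semialgebraic function $g$ such that

$$h(u)\le g(u)\le h(\lambda u)\qquad\text{for all }u\in(0,1)^m,\ \lambda>1. \tag{8}$$

Under Assumption 2, take $g=h$. Under Assumption 3, let $C$ consist of the triples $(z,u,s)$ with $u\in(0,1)^m$ and $0<s<h(\mathbf 1)+1$ for which some $y$ satisfies

$$(z,y)\in X_0,\qquad f(z,y)\le u,\qquad f_0(z,y)\le f^*-s.$$

Apply Lemma 3 with the parameters $(u,s)$, and set

$$g(u)=\sup\{s\mid(\bar u,s)\in\tilde G,\ \bar u\le u\},$$

where an empty supremum is 0. The inclusions $G\subset\tilde G$ and $\tilde G\subset\operatorname{cl}G$ give the two inequalities in (8).

For $\lambda\in(1,2]$, Proposition 1 gives an envelope with $g(u)\le M(u)\le\lambda g(\lambda u)$. Every threshold vanishes near the origin, so we may delete the minima that contain one. Let $b$ bound $\gamma'\mathbf 1$ for $\gamma\in\mathcal B$. This bound does not depend on $\lambda$. For small $u>0$,

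$$h(u)\le M(u)\le\lambda^{2b}M(u/\lambda^2)\le\lambda^{2b+1}g(u/\lambda)\le\lambda^{2b+1}h(u).$$

It remains to take $\lambda$ close to 1. **Q.E.D.**

We next show that a zero gap can always be made exact, and that $M$ is the smallest augmenting function that achieves this near the origin.

**Proposition 4** (*Exact Duality*) Let Assumption 2 or Assumption 3 hold. The following are equivalent:

(a) The duality gap is zero for some continuous augmenting function.

(b) The function $p$ is lower semicontinuous at 0, and $p(u)>-\infty$ for all $u$.

(c) The function $\|u^+\|^\gamma+\|u^+\|^N$ is exact for some $\gamma\in(0,1]$ and $N\ge1$.

Under Assumption 3, one can take $N=1$. If these conditions hold and $M$ satisfies (7), then the following also hold:

(i) Some continuous nonnegative exact augmenting function equals $M(u^+)$ near the origin. Every exact augmenting function $\sigma$ satisfies $M\le r\sigma$ on $(0,\delta)^m$ for some $r\ge0$.

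(ii) Let $w\in\mathbb R^m_{++}$. There is an $r$ such that $p(u)+r\sum_i(u_i^+)^{1/w_i}\ge f^*$ near the origin if and only if

$$\min_j\,\max_l\ \gamma_{jl}'w\ge1.$$

**Proof.** Clearly (c) implies (a). If (a) holds, then for each $\eta>0$ there are $r$ and $\mu$ with $p(u)\ge f^*-\eta-r\sigma(u)-\mu'u$ for all $u$. This gives (b).

Assume (b). We first show that

$$h(s\mathbf 1)=O(s^N)\qquad\text{as }s\to\infty \tag{9}$$

for some $N\ge1$. Under Assumption 2, this holds because $h(s\mathbf 1)$ is finite and semialgebraic.

Under Assumption 3, we use a parity argument of the kind found in [16]. For each class of $z$ modulo 2 that occurs in $X$, fix one point of $X$ in that class. Let $b\ge0$ be an upper bound for $f_0,\dots,f_m$ at these finitely many points. The midpoint of $x\in X$ and the fixed point of its class lies in $X$. Repeating this operation $\nu$ times gives $x^\nu\in X$ with

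$$f_i(x^\nu)-b\le2^{-\nu}(f_i(x)-b),\qquad i=0,\dots,m.$$

Suppose that $f(x)\le s\mathbf 1$ with $s\ge1$, and choose $\nu$ with $s\le2^\nu<2s$. Then $f(x^\nu)\le(b+1)\mathbf 1$, and hence

$$f_0(x)\ge b-2s\,\big|p((b+1)\mathbf 1)-b\big|.$$

This proves (9) with $N=1$.

The envelope $M$ extends continuously to the closed orthant, and monotonicity gives $h\le M$ on $[0,\delta)^m$. By (7) and lower semicontinuity, $M(0)=0$. Thus each minimum in $M$ contains a nonconstant monomial, and $M(u)=O(\|u\|^\gamma)$ near 0 for some $\gamma\in(0,1]$. Since $f^*-p(u)\le h(u^+)$, this estimate and (9) give (c).

The same estimates show that

$$M(u^+)+\max\{0,\|u^+\|-\delta/2\}^N$$

is exact. Conversely, an exact $\sigma$ satisfies $h\le r\sigma$ on the orthant for some $r$. Together with (7), this proves (i).

For (ii), let $\theta=\min_j\max_l\gamma_{jl}'w$. If $M$ is identically zero, then $\theta=\infty$ and the claim is clear. Otherwise, (7) gives $h(s^w)\asymp s^\theta$ as $s\downarrow0$. Substituting $u=s^w$ shows that $\theta\ge1$ is necessary. For sufficiency, put $s=\sum_i(u_i^+)^{1/w_i}$. Then $u\le s^w$, so $f^*-p(u)\le h(s^w)=O(s)$. **Q.E.D.**

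Under Assumption 3, estimate (9) shows that the linear lower bound on $p$ required in [18] follows from $p>-\infty$ alone.

Products of different components are needed in (i). For example, minimize $-x_3$ over the cone $x_1,x_2\ge0$, $x_3^2\le x_1x_2$, subject to $x_1\le0$ and $x_2\le0$. Then $h(u)=\sqrt{u_1u_2}$. The separable penalties in (ii) are locally exact precisely when $w_1+w_2\ge2$, and none of them is smallest.

Finally, we measure the effect of bounding the integer variables. Under Assumption 3, define

$$r(R)=\inf\{r\ge1\mid f_0(x)+r\|f(x)^+\|\ge f^*\text{ for all }x=(z,y)\in X\text{ with }\|z\|\le R\},$$

$$R(\eta)=\inf\{R\ge1\mid f_0(x)\le f^*+\eta\text{ for some feasible }x=(z,y)\text{ with }\|z\|\le R\}.$$

The first is the penalty parameter needed on a box, and it may be infinite. The second is the size of the box needed for accuracy $\eta$.

**Proposition 5** (*Power Laws*) Let Assumption 3 hold with data that are semialgebraic over $\mathbb A$. Then $f^*\in\mathbb A$, and the conclusions of Proposition 2 hold for the set

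$$\{(u,v)\in\mathbb R^{m+1}_{++}\mid f(x)\le u\text{ and }f_0(x)\le f^*-1/v\text{ for some }x\in X\}.$$

Moreover, the limits

$$\lim_{R\to\infty}\frac{\log r(R)}{\log R}\qquad\text{and}\qquad\lim_{\eta\downarrow0}\frac{\log R(\eta)}{\log(1/\eta)}$$

exist, and each is a nonnegative rational number or $+\infty$.

**Proof.** Choose rationals $a<f^*<b$. Apply Lemma 3 to the set of pairs $(z,s)$ with $a<s<b$ for which some $y$ satisfies $(z,y)\in X_0$, $f(z,y)\le0$, and $f_0(z,y)\le s$. We obtain $f^*=\inf G=\inf\tilde G\in\mathbb A$. After we project out $y$, the inequalities in the statement therefore define a family that satisfies Assumption 1.

For the first limit, let $C_{(v,R)}$ consist of those $z$ with $\|z\|\le R$ for which some $y$ satisfies

$$(z,y)\in X_0,\qquad f_0(z,y)+v^{-1}\|f(z,y)^+\|<f^*.$$

This family also satisfies Assumption 1. Let $E$ be its set from Proposition 2, and let $\theta>0$ and $t>1$. If $(t^{-\theta},t)\in E$, then $r(t)\ge t^\theta$. Otherwise, $r(t)\le t^\theta$.

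The half-line $\{(-\theta,1)\mid\theta>0\}$ meets the arrangement at finitely many rational points. By monotonicity, the feasible intervals on it precede the infeasible ones. The value of $\theta$ that separates them is 0, a positive rational, or $+\infty$, and it equals the first limit.

For the second limit, use the family defined by $\|z\|\le R$, $f(z,y)\le0$, and $f_0(z,y)\le f^*+\eta$, with the parameters $(\eta,R)$. The same argument applies on the half-line $\{(-1,\theta)\mid\theta>0\}$, where the infeasible intervals come first. **Q.E.D.**

To see the role of arithmetic, let $\alpha\in(0,1)$ be irrational. Minimize $-y$ over $z\in\mathbb Z^2$ and $0\le y\le\min\{1,z_2\}$, subject to $|\alpha z_2-z_1|\le0$. Then $f^*=0$, and

$$1/r(R)=\min\{|\alpha z_2-z_1|\mid z\in\mathbb Z^2,\ 1\le z_2\le R\}.$$

Continued fractions show that $\log r(R)/\log R$ has limit inferior at most 1. The existence of the limit for algebraic $\alpha$ therefore implies Roth's theorem. For a Liouville number $\alpha$, the limit superior is infinite. Thus Propositions 2 and 5 fail for general real coefficients.

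## 5 Conclusions

We have shown that finitely many monomials describe the gain from relaxing the constraints of a semialgebraic problem. With a small loss in the exponents, the same holds for convex mixed-integer problems with algebraic data. In both classes, any zero duality gap obtained with a continuous augmenting function can be made exact. The smallest exact augmenting function near the origin is then a maximum of minima of products of the kind considered in [18].

These results are structural, and we have not given an efficient algorithm for finding the envelope. The degree bound from quantifier elimination is exponential in the number of variables. Our proof also gives no effective bound for the constant in Proposition 2(b), and such a bound would yield an effective form of Roth's theorem. It remains open whether the exponents alone can be computed efficiently for structured classes, such as mixed-integer second-order cone programs.
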